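\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\err}{\operatorname{err}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tA}{\tilde A}
\newcommand{\tx}{\tilde x}

\title{Sharp rates for output-based quadratic stability certificates\\ of switched linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how accurately the joint spectral radius (JSR) of a pathwise observable switched linear system with positive JSR can be certified by a quadratic Lyapunov function of a window of outputs, when trajectories have length $T$. These are the certificates learned by the method of Wang, Jungers, Petreczky, Chen and Yu. Suppose first that the normalized products are bounded and that there are finitely many dominant products, with nondegenerate leading eigenvalues. The answer is then governed by one number $\Gamma$. If $\Gamma<1$, the error decays exponentially in $T$. Otherwise, $T$ times the error tends to $\frac12\ln\Gamma$. With a single dominant product, an exponential rate is attained by a Lyapunov matrix that does not depend on the system: its diagonal is a row of Pascal's triangle. On an open set of such systems, no rate faster than exponential is possible, and bounded windows give only the rate $1/T$. We also construct an open set of planar two-mode systems with one output on which $\Gamma>1$, although $\Gamma<1$ when their state is measured. Without dominance, the worst-case error in dimension $n\ge2$ is $(n-1+o(1))\ln T/T$. To reach accuracy $\varepsilon$ on these three families, the scenario certificate needs $\varepsilon^{-\Theta(1)}$, $\exp\Theta(\varepsilon^{-1})$ and $\exp\Theta(\varepsilon^{-1}\ln\varepsilon^{-1})$ trajectories, respectively.
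\end{abstract}

\section{Introduction}
A switched linear system (SLS) is stable under arbitrary switching exactly when its joint spectral radius (JSR) is smaller than one \cite{J09}. When no model is available, the JSR can be bounded by fitting a Lyapunov function to sampled trajectories. This approach was developed for measured states in \cite{KBJT19,BJW21}; see \cite{VBJ26} for a recent account. Wang, Jungers, Petreczky, Chen and Yu \cite{W23} extended it to systems whose state and switching signal are both hidden. From output trajectories of length $T$, they learn a quadratic form in $k$ consecutive outputs that contracts from the first window to the last.

The sample complexity in \cite{W23} is polynomial in the inverse accuracy. However, accuracy there refers to the best contraction rate available for the chosen $k$ and $T$, and this rate generally exceeds the JSR. To close the gap one has to increase $T$, and the number of samples contains a factor $M^T$, where $M$ is the number of modes. The cost of certifying a small stability margin is thus decided by the speed at which the gap closes. This speed is not analysed in \cite{W23}. Our goal is to find how far it can be improved by the best choice of the window and of the Lyapunov matrix.

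The closest quantitative results concern measured states. John's theorem bounds the logarithmic error by $\ln n/(2(T-1))$ in dimension $n$ \cite{AS98,BNT05}, and this is the guarantee used in \cite{KBJT19}. Functions of several consecutive states appear in \cite{AP08}, and functions of several consecutive modes in \cite{LD06}. The guarantee proved for the latter in \cite{PEDJ16} is again inversely proportional to the memory. On the negative side, no fixed size suffices for several classical Lyapunov templates \cite{AJ16}. For output-based certificates, we know of no earlier rate faster than $1/T$, and of no lower bound valid for all windows.

Our work also draws on the theory of dominant products of Guglielmi and Protasov \cite{GP13,GP16}. They use dominance to compute the JSR exactly from the model, and their experiments suggest that it is typical. Bochi and Laskawiec \cite{BL24} discovered an open set of pairs of matrices with two distinct dominant products. These pairs supply the dynamics of our main example.

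We make three contributions. First, for dominant systems in the sense of Definition~\ref{def:dom}, we introduce an energy gain $\Gamma$ and prove that $T$ times the error tends to $\frac12\ln\max\{1,\Gamma\}$. When $\Gamma<1$ the error is exponentially small. In particular, the single function
\[
V=\sum_{t=0}^{k-1}\binom{k-1}{t}\|y_t\|^2
\]
is exponentially accurate for every pathwise observable dominant system with one dominant product. On an open set of systems, letting the window grow lowers the sample complexity from exponential to polynomial in the inverse accuracy, and no further. Second, we construct an open set of planar systems with one output on which every window leaves an error of order $1/T$, while measuring the state gives exponential convergence. Third, we determine the worst-case rate without dominance, including its leading constant. It exceeds the bound from John's theorem by a factor of order $\ln T$.

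All these rates are asymptotic for a fixed system. The lower bounds concern the certificates of \cite{W23}, and they do not constrain other methods such as identification. Two ideas in the upper bound are borrowed: the available storage of Willems \cite{Wil72}, and the use of smooth weights to accelerate averages of oscillating signals, as in Euler summation and in \cite{DY18}.

Section~\ref{sec:problem} states the problem, and Section~\ref{sec:main} contains the main result. Section~\ref{sec:sample} turns rates into sample sizes. The two slow examples are in Section~\ref{sec:ex}, and the longer proofs are in the appendix.

\textbf{Notation}. Let $\mathcal M=\{1,\dots,M\}$. For a word $w=(w_0,\dots,w_{s-1})$ over $\mathcal M$, put $|w|=s$ and $A_w=A_{w_{s-1}}\cdots A_{w_0}$. For a sequence $\sigma$, put $\sigma_{a:b}=(\sigma_a,\dots,\sigma_b)$ and $(S\sigma)_t=\sigma_{t+1}$. We write $\|Y\|_P^2=Y^\top PY$, $\varrho(\cdot)$ for the spectral radius, and $\ln^+x=\ln\max\{1,x\}$. The letters $K$ and $c$ denote positive constants that may change from line to line. They may depend on the system and on a matrix $Q$ fixed in advance, but not on the trajectory, the time or the horizon.

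\section{Problem statement and preliminaries}\label{sec:problem}
\noindent\textbf{Switched linear systems}
We consider an SLS $\Sigma$ given by
\begin{equation}
x_{t+1}=A_{\sigma_t}x_t,\qquad y_t=C_{\sigma_t}x_t,\qquad x_t\in\mathbb R^n,\quad y_t\in\mathbb R^p,\quad \sigma_t\in\mathcal M .
\end{equation}
Its JSR is $\rho=\lim_{s\to\infty}\max_{|w|=s}\|A_w\|^{1/s}$. Let $Y^k_t\in\mathbb R^{kp}$ be the window obtained by stacking $y_t,\dots,y_{t+k-1}$. The system is \emph{pathwise observable} \cite{BE03} if there is a $k$ such that $Y_0^k=0$ implies $x_0=0$ for every switching signal. The least such $k$ is denoted by $H$.

The systems with $H\le n$ form an open dense set. Indeed, for each word of length $n$, some maximal minor of the map $x_0\mapsto Y_0^n$ is a nonzero polynomial in the system matrices, as one sees by taking all modes equal to one observable pair.

\emph{Throughout, $\Sigma$ is pathwise observable and $\rho>0$.} We put $\tA_i=A_i/\rho$, $\tx_t=\rho^{-t}x_t$ and $\tilde y_t=\rho^{-t}y_t$.

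\medskip\noindent\textbf{Output-based certificates}
Split the horizon as $T=k+\ell$, with a window $k\ge H$ and a lag $\ell\ge1$. A pair $(\gamma,P)$ with $\gamma\ge0$ and $P\succ0$ is \emph{$(k,\ell)$-feasible} if
\begin{equation}\label{eq:feas}
\|Y^k_\ell\|_P\le\gamma^\ell\,\|Y^k_0\|_P
\end{equation}
along every trajectory. Feasibility implies $\gamma\ge\rho$ \cite[Theorem 1]{W23}. Let $\gamma_{k,\ell}$ be the infimum of the feasible $\gamma$. This is the quantity called $\gamma_k^o$ in \cite{W23}.

\medskip\noindent\textbf{Formal problem formulation}
For $T>H$, define
\[
\gamma(T)=\min_{k+\ell=T}\gamma_{k,\ell},\qquad \err(T)=\ln\frac{\gamma(T)}{\rho}.
\]
We want to find the behaviour of $\err(T)$ as $T\to\infty$. We begin with two simple facts. The first shows that it is enough to prove lower bounds for lag one.

\begin{lemma}\label{lem:lag}
$\gamma(T)=\gamma_{T-1,1}$.
\end{lemma}
Proof: Let $(\gamma,P)$ be $(k,\ell)$-feasible. Then $V_t=\sum_{i<\ell}\gamma^{-2i}\|Y^k_{t+i}\|_P^2$ is a positive definite form in $Y_t^{T-1}$, and $V_1-\gamma^2V_0=\gamma^2(\gamma^{-2\ell}\|Y^k_\ell\|_P^2-\|Y_0^k\|_P^2)\le0$. $\Box$

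\begin{lemma}\label{lem:crude}
There is a $K$ such that, for every $\ell\ge1$, the pair $(\gamma,I)$ with $\gamma^\ell=K\ell^{n-1}\rho^\ell$ is $(H,\ell)$-feasible. Hence $\err(T)\le(n-1+o(1))\ln T/T$.
\end{lemma}
Proof: Put the $\tA_i$ in a common block triangular form with irreducible diagonal blocks. An irreducible family with JSR at most one has bounded products \cite[Theorem 2.1]{J09}. There are at most $n$ blocks, so $\|\tA_w\|\le K\ell^{n-1}$ for $|w|=\ell$. Finally, $c\|x_t\|\le\|Y^H_t\|\le K\|x_t\|$. $\Box$

\medskip
When the products $\tA_w$ are bounded, the same argument gives an error $O(1/T)$ with the fixed window $k=H$.

\section{Accuracy of output-based certificates}\label{sec:main}
In this section, we define the energy gain of a dominant system, relate it to a dissipation inequality, and state the resulting rates.

\subsection{Dominant products and the energy gain}
The following definition is adapted from \cite{GP13,GP16}. A word is primitive if it is not a power of a shorter word.

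\begin{definition}\label{def:dom}
The system is \emph{dominant} if there are primitive words $w^1,\dots,w^r$, $r\ge1$, distinct up to cyclic permutation, and a number $q<1$ such that:
\begin{itemize}
\item[(D1)] the products $\tA_w$ are uniformly bounded;
\item[(D2)] $\varrho(\tA_w)\le q$ for every nonempty word $w$ that is not a power of a cyclic permutation of some $w^i$;
\item[(D3)] the spectrum of each $\tA_{w^i}$ on the unit circle consists of one simple real eigenvalue, or of one pair of simple eigenvalues $e^{\pm\ii\theta}$ with $\theta/\pi$ irrational.
\end{itemize}
\end{definition}
Condition (D1) is automatic when the $A_i$ have no common nontrivial invariant subspace.

We call a shift $z$ of the periodic sequence $w^iw^i\cdots$ a \emph{phase} of the $i$th \emph{cycle}. Let $\nu=|w^i|$ be its period and $B_z=\tA_{z_{0:\nu-1}}$. Let $\Pi_z$ be the spectral projector of $B_z$ for the eigenvalues of modulus one. Its range $L_z$ is a line or a plane. The matrices $B_z$ and $B_{Sz}$ have the same characteristic polynomial, and $\tA_{z_0}B_z=B_{Sz}\tA_{z_0}$. Therefore
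\begin{equation}\label{eq:intertwine}
\tA_{z_0}\Pi_z=\Pi_{Sz}\tA_{z_0},
\end{equation}
and $\tA_{z_0}$ maps $L_z$ bijectively onto $L_{Sz}$. A trajectory with $\sigma=z$ and $x_0\in L_z$ is called \emph{extremal}. It extends to negative times, with periodic switching.

Given $m\ge1$ and $Q\succ0$ of size $mp$, define along any trajectory
\[
e_t=\rho^{-2t}\|Y_t^m\|_Q^2,\qquad X_t=\|\tx_t\|^2 .
\]
Thus $e_t$ is a quadratic form in $\tx_t$, determined by $\sigma_{t:t+m-1}$. By (D1) and pathwise observability,
\begin{equation}\label{eq:basic}
X_u\le KX_t\quad(u\ge t),\qquad e_t\le KX_t,\qquad \sum_{i=0}^{H-1}e_{t+i}\ge cX_t .
\end{equation}

Let $\Omega$ be the finite set of all $\omega\in\mathbb C$ such that, for some cycle, $\omega^\nu=1$ or, if its leading eigenvalues are $e^{\pm\ii\theta}$, $\omega^\nu=e^{\pm2\ii\theta}$. This set does not depend on $Q$. On an extremal trajectory, $e_t$ is a linear combination of the sequences $\omega^t$, $\omega\in\Omega$. The component of the state in $\ker\Pi_z$ decays geometrically under $z$. Hence the \emph{mean energy}
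\[
\En_z^Q(x)=\lim_{u\to\infty}\frac1u\sum_{t<u}e_t\qquad(\sigma=z,\ x_0=x)
\]
exists. It is a quadratic form, positive definite on $L_z$ by \eqref{eq:basic}, and
\begin{equation}\label{eq:inv}
\En_z^Q(x)=\En_z^Q(\Pi_zx)=\En_{Sz}^Q(\tA_{z_0}x).
\end{equation}
If $L_z$ is a plane, then $B_z$ acts on $(L_z,\En_z^Q)$ as an irrational rotation. In both cases, the restriction of $\En_z^Q$ to $L_z$ therefore depends on $Q$ only through a positive scalar factor.

\begin{definition}[Energy gain]
For a dominant system, let
\[
\Gamma(Q)=\sup\frac{\En^Q_{z'}(\tA_wx)}{\En^Q_z(x)},\qquad \Gamma=\inf_{m\ge1,\ Q\succ0}\Gamma(Q).
\]
The supremum is over phases $z,z'$ of different cycles, nonzero $x\in L_z$, and all words $w$. If $r=1$, we set $\Gamma(Q)=\Gamma=0$.
\end{definition}
The gain is finite by (D1). It measures how much a passage from one cycle to another can raise the output energy, whichever way that energy is weighted.

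\subsection{A dissipation inequality}
For $\omega\in\Omega$, let $f_\omega$ be the polynomial of degree less than $|\Omega|$ that equals $1$ at $\omega$ and $0$ on the rest of $\Omega$. Along any trajectory, put $e^\omega=f_\omega(S)e$ and $E=f_1(S)e$. Then $E$ is real, $|e_t^\omega|\le KX_t$, and
\begin{equation}\label{eq:split}
e_t=E_t+\sum_{\omega\ne1}e_t^\omega .
\end{equation}
On an extremal trajectory, $E_t$ is the mean energy and $e^\omega_{t+1}=\omega e_t^\omega$. The next lemma controls the departure from this behaviour.

\begin{lemma}\label{lem:diss}
Let $\Sigma$ be dominant and fix $Q\succ0$. Along every trajectory there is a sequence $d_t\ge0$ such that, for all $t\le u$ and $\omega\in\Omega$:
\begin{itemize}
\item[(a)] $\sum_{i\ge t}d_i\le KX_t$;
\item[(b)] $|e^\omega_{t+1}-\omega e_t^\omega|\le Kd_t$ and $E_t\ge cX_t-Kd_t$;
\item[(c)] $E_u\le\max\{1,\Gamma(Q)\}\,E_t+K(d_t+d_u)$;
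\item[(d)] if $\Gamma(Q)<1$, then $E_u+c\sum_{i=t}^{u-1}d_i\le E_t+K(d_t+d_u)$.
\end{itemize}
\end{lemma}
The lemma is proved in Appendix~\ref{app:diss}.

\subsection{Main result: Exact rates}
\begin{theorem}[Main result]\label{thm:main}
Let $\Sigma$ be pathwise observable and dominant.
\begin{itemize}
\item[(i)] Suppose that $\Gamma(Q)<1$, and define $P_j$ by
\[
\|Y_0^{j+m}\|_{P_j}^2=\sum_{t=0}^j\binom jt\|Y_t^m\|_Q^2 .
\]
Then $(\rho(1+e^{-cj}),P_j)$ is $(j+m,1)$-feasible for all large $j$.
\item[(ii)] For every $\eta>0$ there are a fixed window $k$ and a fixed $P$ such that, for all large $\ell$, the pair $(\gamma,P)$ with $\ell\ln(\gamma/\rho)=\frac12\ln^+\Gamma+\eta$ is $(k,\ell)$-feasible.
\item[(iii)] For every $\eta>0$ there is a $u\ge0$ such that $\err(T)\ge(\frac12\ln^+\Gamma-\eta)/(T+u)$ for all $T>H$.
\end{itemize}
Consequently,
\[
\lim_{T\to\infty}T\err(T)=\tfrac12\ln^+\Gamma,
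\]
and $\err(T)\le e^{-cT}$ for all large $T$ when $\Gamma<1$.
\end{theorem}
The proof occupies Appendices~\ref{app:exp} and~\ref{app:const}. Taking $m=1$ and $Q=I$ in (i) gives a Lyapunov function that does not have to be learned.

\begin{corollary}\label{cor:pascal}
Let $\Sigma$ be pathwise observable and dominant with $r=1$. For all large $j$, every trajectory satisfies
\[
\sum_{t=0}^j\binom jt\|y_{t+1}\|^2\le\rho^2(1+e^{-cj})^2\sum_{t=0}^j\binom jt\|y_t\|^2 .
\]
\end{corollary}

\noindent\textbf{Intuition}
When $\Gamma(Q)<1$, the normalized output can overshoot only by leaving a cycle, and this causes a permanent loss of amplitude. An overshoot affects the increment of a weighted sum in proportion to the slope of the weights. The loss affects it in proportion to the weights themselves. The loss therefore prevails wherever the weights vary slowly. Binomial weights vary slowly except in their exponentially small tails. They also remain binomial after multiplication by $\rho^{2t}$, which is why $\rho$ need not be known. When $\Gamma>1$, a single change of cycle raises the Lyapunov function by a fixed factor in about $T$ steps.

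\subsection{Limits of the acceleration}
The next theorem shows that Corollary~\ref{cor:pascal} has the optimal order, and that it needs a growing window.

\begin{theorem}\label{thm:limit}
Let $\Sigma$ be pathwise observable and dominant. Suppose that some cycle with a real leading eigenvalue has an extremal trajectory such that, for every $t$, the output $y_t$ is an interior point of the convex hull of $\{C_ix_t:i\in\mathcal M\}$ in $\mathbb R^p$. Then
\begin{equation}\label{eq:limit}
\ln\frac{\gamma_{k,\ell}}{\rho}\ge\frac{K^{-k}}{k+\ell}\qquad\text{for all }k\ge H,\ \ell\ge1 .
\end{equation}
For all $n,p$ and $M\ge p+2$, the hypotheses hold with $r=1$ on a nonempty open set of systems. On this set $\err(T)=e^{-\Theta(T)}$, whereas every fixed window gives an error $\Theta(1/T)$.
\end{theorem}
Proof: Let $(\gamma,P)$ be $(k,\ell)$-feasible, and put $\xi=(\gamma/\rho)^T-1$. On the extremal trajectory, $\tx_t$ is periodic. Shift time so that $\rho^{-t}\|Y_t^k\|_P$ is maximal at $t=0$, and put $Y=Y_0^k\ne0$.

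For $0\le s<k$ and $i\in\mathcal M$, change the mode at time $s$ to $i$, and let $Y^{s,i}$ be the new window at time $0$. The number $u=\ell\lceil k/\ell\rceil$ lies in $[k,T]$, so the window at time $-u$ is unchanged. Iterating \eqref{eq:feas} gives $\|Y^{s,i}\|_P\le(1+\xi)\|Y\|_P$.

The functional $\phi(Z)=Y^\top PZ/\|Y\|_P^2$ thus satisfies $\phi(Y)=1$ and $\phi(Y^{s,i}-Y)\le\xi$. Write it in normalized outputs as $\sum_{t<k}\phi_t^\top\tilde y_t$. The two trajectories have the same outputs before time $s$, and their normalized outputs are bounded by (D1). Hence
\[
\phi_s^\top(C_i\tx_s-\tilde y_s)\le\xi+K\sum_{t>s}\|\phi_t\| .
\]
By the interior point hypothesis and periodicity, the maximum over $i$ of the left side is at least $c\|\phi_s\|$. Downward induction on $s$ gives $\sum_s\|\phi_s\|\le K^k\xi$. Since $1=\phi(Y)\le K\sum_s\|\phi_s\|$, we obtain \eqref{eq:limit} after enlarging $K$.

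For the open set, take $A_1$ near $\operatorname{diag}(1,0,\dots,0)$ and the other $A_i$ near $0$. Let $\Pi$ be the leading spectral projector of $A_1$, and $v$ a leading eigenvector. In the norm $\max\{\|\Pi x\|,\|x-\Pi x\|\}$, the matrix $A_1$ has norm $\varrho(A_1)$ and the others have norm at most $\varrho(A_1)/2$. So the system is dominant with the single word $(1)$. Choose $C_2v,\dots,C_{p+2}v$ as the vertices of a simplex containing $C_1v$ in its interior. These conditions are open, and we intersect them with the open dense condition $H\le n$. The upper bounds come from Corollary~\ref{cor:pascal} and the comment after Lemma~\ref{lem:crude}, which applies to any fixed $k\ge H$. $\Box$

\section{Sample complexity}\label{sec:sample}
We now recall the learning method of \cite{W23}. Let $n,M\ge2$ and fix $\beta\in(0,\frac12)$. One draws $N$ independent trajectories of length $T$, with $x_0$ uniform on the unit sphere and independent uniform modes. The scenario program minimizes $\gamma$ subject to \eqref{eq:feas} on the samples and to $I\preceq P\preceq\bar\lambda I$. Let $(\gamma^*,P^*)$ be its solution. For a violation level $\zeta\in(0,1)$, the \emph{scenario certificate} is
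\begin{equation}\label{eq:cert}
\bar\gamma=\gamma^*\;\delta\Big(\tfrac12\zeta M^T(c_k\bar\lambda)^{(n-1)/2}\Big)^{-1/\ell}.
\end{equation}
Here $c_k$ is the largest squared condition number of the maps $x_0\mapsto Y_0^k$. For $s<\frac12$, $\delta(s)$ is the distance from the origin to the base of a spherical cap of normalized measure $s$. If the argument of $\delta$ is at least $\frac12$, then $\bar\gamma=\infty$.

Let $\mathcal G$ be the event that a fresh trajectory violates \eqref{eq:feas} for $(\gamma^*,P^*)$ with probability at most $\zeta$. On $\mathcal G$, if $\bar\gamma$ is finite, the pair $(\bar\gamma,P^*)$ is $(k,\ell)$-feasible. This is shown in the proofs of Theorems 2 and 3 of \cite{W23}, together with Corollary 2 there.

\begin{definition}
A design $(k,T,\bar\lambda,\zeta,N)$ is \emph{admissible} if $\mathbb P(\mathcal G)\ge1-\beta$ and $(1-\zeta)^N\le\beta$. Let $N(\varepsilon)$ be the least $N$ in an admissible design for which $\bar\gamma\le(1+\varepsilon)\rho$ with probability at least $1-\beta$.
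\end{definition}
The design may be tuned to the system. The inequality $(1-\zeta)^N\le\beta$ follows from the rule used in \cite{W23} to choose $N$, namely $\sum_{i<d}\binom Ni\zeta^i(1-\zeta)^{N-i}\le\beta$ with $d=kp(kp+1)/2$.

\begin{proposition}\label{prop:sample}
The following hold as $\varepsilon\to0$.
\begin{itemize}
\item[(i)] $N(\varepsilon)>\frac12M^{T(\varepsilon)}$, where $T(\varepsilon)$ is the least $T$ with $\gamma(T)\le(1+\varepsilon)\rho$. This remains true if the window is fixed in both definitions.
\item[(ii)] If $\Sigma$ is dominant and $\Gamma<1$, then $N(\varepsilon)\le\varepsilon^{-K}$.
\item[(iii)] If $\Sigma$ is dominant, then $\varepsilon\ln N(\varepsilon)\to\frac12\ln M\,\ln^+\Gamma$.
\item[(iv)] Without dominance, $\ln N(\varepsilon)\le(n-1+o(1))\ln M\cdot\varepsilon^{-1}\ln\varepsilon^{-1}$.
\end{itemize}
\end{proposition}
The proof is in Appendix~\ref{app:sample}. On the open set of Theorem~\ref{thm:limit}, it follows that $N(\varepsilon)=\varepsilon^{-\Theta(1)}$, while any fixed window needs at least $e^{c/\varepsilon}$ trajectories for small $\varepsilon$, with $c$ depending on the window.

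\section{Examples}\label{sec:ex}
This section gives two families on which no window improves the order of the error.

\subsection{An open set of planar systems}
The case $\Gamma>1$ requires a tie between two cycles, so one might expect a perturbation to remove it. This is not so.

\begin{theorem}\label{thm:open}
There is a nonempty open set of systems with $n=M=2$ and $p=1$, all dominant and pathwise observable with $H=2$, on which $\Gamma\ge1.04$. For each of them,
\[
\lim_{T\to\infty}T\err(T)>0.019,\qquad N(\varepsilon)=\exp\Theta(1/\varepsilon).
\]
If the output matrices of such a system are replaced by $C_1=C_2=I$, then $\Gamma<1$, the error decays exponentially, and $N(\varepsilon)\le\varepsilon^{-K}$ for small $\varepsilon$.
\end{theorem}
Proof: \emph{Step 1: the dynamics.} Consider the words $w^1=112122$ and $w^2=221211$, and the matrices
\[
A_1=\begin{pmatrix}0.81427&-0.32898\\0.73419&0.50393\end{pmatrix},\qquad
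A_2=\begin{pmatrix}-0.06078&1.01008\\-0.88368&-0.26830\end{pmatrix}.
\]
Bochi and Laskawiec \cite[Theorem 1.5 and Section 2.2]{BL24} prove two facts for every pair close enough to this one. First, the primitive words with $\varrho(\tA_w)=1$ are exactly the cyclic permutations of $w^1$ and $w^2$. Second, there is a centrally symmetric convex polygon such that each $\tA_i$ maps every vertex to a vertex or to an interior point.

These facts imply dominance, as noted in \cite{BL24} for the pair above. Indeed, the polygon gives (D1). In its norm, the interior images of vertices have norm at most some $q_0<1$. Let $J$ be the number of vertices. If $\tA_w^J$ has norm greater than $q_0$, then some vertex has $J$ successive images under $\tA_w$ that are vertices. One of them is periodic, so $\varrho(\tA_w)=1$. This proves (D2) with $q=q_0^{1/J}$. The eigenvalues of $\tA_{w^1}$ and $\tA_{w^2}$ are $-1$ and about $-0.208$, which gives (D3).

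Let $z=w^1w^1\cdots$ and $z'=w^2w^2\cdots$. Let $v_t$ and $v_t'$ be the normalized states of their extremal trajectories, scaled so that $v_0$ and $v_0'$ have first coordinate $1$. Both sequences change sign every six steps. Table~\ref{tab:orbits} lists them for the pair above, where $\rho\approx0.999996$. All computed values below are correct to one unit in the last digit shown. We have
\[
B_{z'}\approx\begin{pmatrix}-0.5674&-0.3567\\-0.4359&-0.6406\end{pmatrix},\qquad
\Pi_{z'}\approx v_0'\begin{pmatrix}0.4538&0.4504\end{pmatrix}.
\]
Therefore
\begin{equation}\label{eq:alpha}
\Pi_{z'}\tA_1v_0=\alpha v_0',\qquad\alpha\approx0.7028 .
\end{equation}

\begin{table}[h]
\centering
\begin{tabular}{|c||c|c|r||c|c|r|}
\hline
$t$&$z_t$&$v_t$&$\tilde y_t$&$z'_t$&$v'_t$&$\tilde y'_t$\\ \hline
0&1&$(1,\ 0.0331)$&$0$&2&$(1,\ 1.2127)$&$7.064$\\
1&1&$(0.8034,\ 0.7509)$&$0$&2&$(1.1641,\ -1.2091)$&$-4.881$\\
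2&2&$(0.4071,\ 0.9682)$&$5.248$&1&$(-1.2920,\ -0.7043)$&$0$\\
3&1&$(0.9532,\ -0.6196)$&$0$&2&$(-0.8203,\ -1.3035)$&$-7.338$\\
4&2&$(0.9800,\ 0.3876)$&$2.918$&1&$(-1.2668,\ 1.0746)$&$0$\\
5&2&$(0.3320,\ -0.9700)$&$-4.518$&1&$(-1.3851,\ -0.3885)$&$0$\\ \hline
\end{tabular}
\caption{The two extremal trajectories, with their outputs for $C_1=0$ and $C_2=(1\ \ 5)$.}\label{tab:orbits}
\end{table}

\emph{Step 2: one output.} Take $C_1=0$ and $C_2=(1\ \ 5)$ for the moment. A sequence with $\tilde y_{t+6}=-\tilde y_t$ can be written as
\[
\tilde y_t=\frac16\sum_\theta\hat y(\theta)e^{\ii\theta t},\qquad
\hat y(\theta)=\sum_{t=0}^5\tilde y_te^{-\ii\theta t},\qquad
\theta\in\Big\{\pm\frac\pi6,\pm\frac\pi2,\pm\frac{5\pi}6\Big\}.
\]
For the two output sequences of Table~\ref{tab:orbits} we find
\[
\begin{array}{c|ccc}
\theta&\pm\pi/6&\pm\pi/2&\pm5\pi/6\\ \hline
|\hat y(\theta)|^2&49.0&25.8&94.6\\
|\hat y'(\theta)|^2&103.7&55.9&223.1
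\end{array}
\]
Each ratio exceeds $2.109$, and $\alpha^2>0.4937$. Hence
\begin{equation}\label{eq:domin}
\alpha^2|\hat y'(\theta)|^2>1.04\,|\hat y(\theta)|^2\qquad\text{at all six frequencies.}
\end{equation}
These are finitely many strict inequalities, so they persist in a neighbourhood of $(A_1,A_2,C_1,C_2)$. Our open set is the part of a small such neighbourhood where $H=2$.

For any $m$ and $Q\succ0$, put $F_\theta=(\rho^se^{\ii\theta s})_{0\le s<m}$. Then
\[
\En_z^Q(v_0)=\frac1{36}\sum_\theta|\hat y(\theta)|^2\,F_\theta^*QF_\theta ,
\]
and the same formula holds for $z'$, with the same positive weights $F_\theta^*QF_\theta$. By \eqref{eq:inv}, \eqref{eq:alpha} and \eqref{eq:domin},
\[
\En_{z'}^Q(\tA_1v_0)=\alpha^2\En^Q_{z'}(v_0')>1.04\,\En_z^Q(v_0).
\]
Thus $\Gamma\ge1.04$, and Theorem~\ref{thm:main} and Proposition~\ref{prop:sample} apply.

\emph{Step 3: measured state.} Now let $C_1=C_2=I$. Define scalars $\alpha_w$ and $\alpha'_w$ by $\Pi_{z'}\tA_wv_0=\alpha_wv_0'$ and $\Pi_z\tA_wv_0'=\alpha_w'v_0$. Put $\kappa=\En^Q_{z'}(v_0')/\En_z^Q(v_0)$. Moving along a cycle preserves the mean energy, so
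\[
\Gamma(Q)=\max\Big\{\kappa\sup_w\alpha_w^2,\ \kappa^{-1}\sup_w(\alpha'_w)^2\Big\}.
\]
For large $s$, the word of $B_z^{2s}\tA_{w'}B_{z'}^{2s}\tA_w$ contains long blocks of both cycles, so this product has spectral radius at most $q$. Its limit has the eigenvector $v_0$ with eigenvalue $\alpha_w\alpha'_{w'}$. Hence $|\alpha_w\alpha'_{w'}|\le q$ for all $w,w'$. To prove $\Gamma<1$, it remains to show that $\kappa$ can take every positive value.

The Fourier coefficients of the two state sequences at $\theta=\pi/2$ are
\[
\hat v\approx(1.57-0.18\ii,\ -0.55-0.40\ii),\qquad
\hat v'\approx(1.03-0.60\ii,\ 2.99+0.29\ii).
\]
They are linearly independent over $\mathbb C$, also after a small perturbation. Choose $\psi\in\mathbb C^2$ with $\psi^\top\hat v=0\ne\psi^\top\hat v'$. On windows of length six, consider the positive semidefinite form $|\psi^\top\sum_{s<6}\rho^{-s}(-\ii)^sy_s|^2$. It has zero mean energy on the first cycle and positive mean energy on the second. Adding multiples of it, or of the form with the cycles exchanged, to the identity produces every $\kappa>0$. $\Box$

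\begin{remark}
Multiplying all $A_i$ by a positive constant leaves $\err(T)$ unchanged, since $P$ can be rescaled block by block. Scale a system of Theorem~\ref{thm:open} so that $\rho=1-\varepsilon$. It is stable, but for small $\varepsilon$ no inequality \eqref{eq:feas} with $T\le0.019/\varepsilon$ certifies this, even with unlimited data.
\end{remark}

\subsection{The slowest systems}
Our last example shows that Lemma~\ref{lem:crude} is sharp. Thus no bound of order $1/T$, such as the one from John's theorem, holds for all pathwise observable systems.

\begin{theorem}\label{thm:worst}
For every $n\ge2$ there is a system with $M=4$, $p=1$, $H=n$, $\rho=1$ and invertible integer state matrices such that
\[
\err(T)=(n-1+o(1))\frac{\ln T}{T},\qquad
\ln N(\varepsilon)=(n-1+o(1))\ln4\cdot\frac1\varepsilon\ln\frac1\varepsilon .
\]
\end{theorem}
Proof: The state is a real polynomial $f$ of degree less than $n$, written in the monomial basis. A mode is a pair $(s,\varsigma)\in\{1,-n\}\times\{\pm1\}$. It outputs $\varsigma f(0)$ and replaces $f$ by $f(\cdot+s)$. The state matrices are triangular with unit diagonal, so $\rho=1$.

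We have $y_t=\varsigma_tf(\lambda_t)$, where the positions satisfy $\lambda_{t+1}=\lambda_t+s_t$. A nonempty sum of at most $n-1$ steps is nonzero. Hence any $n$ consecutive positions are distinct, and $H=n$.

Let $(\gamma,P)$ be $(T-1,1)$-feasible. Fix the steps and average the square of \eqref{eq:feas} over all signs. The off-diagonal entries of $P$ disappear, and $V_t=\sum_{i=0}^{T-2}P_{ii}f(\lambda_{t+i})^2$ satisfies $V_{t+1}\le\gamma^2V_t$. Take $f(\lambda)=\lambda^{n-1}$. Let the position cycle through $0,1,\dots,n$ at negative times, and let $\lambda_t=t$ for $t\ge0$. Then $V_{-T}\le n^{2n-2}\operatorname{tr}P$ and $V_u\ge u^{2n-2}\operatorname{tr}P$ for $u\ge1$. By Lemma~\ref{lem:lag},
\[
\err(T)\ge\frac{(n-1)\ln(u/n)}{T+u}\qquad\text{for all }u\ge1 .
\]
In particular $\err(T)>0$ for all $T$, and $u=\lceil T/\ln T\rceil$ gives the asymptotic lower bound. Lemma~\ref{lem:crude} and Proposition~\ref{prop:sample}(i) and (iv) complete the proof. $\Box$

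\section{Conclusions}
For pathwise observable dominant systems, the energy gain decides how much an output-based quadratic certificate can profit from a long window. If $\Gamma<1$, binomial weights give exponential accuracy and polynomial sample complexity. If $\Gamma>1$, fixed windows already approach the optimal constant in front of $1/T$, and the sample complexity is exponential. Both cases occur on open sets, and hiding the state can move a system from the first case to the second. Two questions are left open. At $\Gamma=1$ we only know that the error is $o(1/T)$. For systems that are not dominant, we have determined the worst-case rate but not the rate of each system.

\appendix
\section*{Appendix}
\renewcommand{\thesection}{A\arabic{section}}

\section{Proof of Lemma \ref{lem:diss}}\label{app:diss}
We drop the superscript $Q$. Fix $h\ge m+|\Omega|$ so large that distinct phases differ within their first $h-1$ letters. Call a time $t$ \emph{regular} if $\sigma_{t:t+h-1}$ is a prefix of a phase, and denote that phase by $z^t$. If $t$ and $t+1$ are both regular, then $z^{t+1}=Sz^t$. If $t$ is irregular, then no word containing $\sigma_{t:t+h-1}$ is a prefix of a phase, so (D2) applies to every such word. Define
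\[
d_t=\begin{cases}\|\tx_t\|\,\|(I-\Pi_{z^t})\tx_t\|&\text{if $t$ is regular},\\ X_t&\text{otherwise.}\end{cases}
\]
Clearly $d_t\le KX_t$.

\emph{Step 1: proof of (a).} Let $t_0<\dots<t_J$ be irregular times with gaps at least $h$. We claim that $\|\tx_{t_J}\|\le\frac12\|\tx_{t_0}\|$ if $J$ is a large enough constant. As in \cite{GP16}, the reason is that an almost fixed vector forces an eigenvalue near one.

If the claim fails, then by (D1) all the $\tx_{t_a}$ have norms between $c\|\tx_{t_0}\|$ and $K\|\tx_{t_0}\|$, and they are nonzero. Given $\eta>0$, for large $J$ there are thus $a<b$ with $\|\tx_{t_b}-\tx_{t_a}\|\le\eta\|\tx_{t_a}\|$. Let $B=\tA_{\sigma_{t_a:t_b-1}}$. The smallest singular value of $B-I$ is at most $\eta$, while $\|B\|\le K$ and $\varrho(B)\le q$. Hence
\[
(1-q)^n\le|\det(B-I)|\le\eta(K+1)^{n-1},
\]
which is false for small $\eta$. This proves the claim.

So $X$ decreases by a factor of at least $4$ from any irregular time to the $hJ$th irregular time after it. Therefore the sum of $X_i$ over the irregular $i\ge t$ is at most $KX_t$. If all times in $[t,u]$ are regular, then \eqref{eq:intertwine} and (D3) give
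\begin{equation}\label{eq:geom}
d_u\le K\vartheta^{u-t}d_t
\end{equation}
for a constant $\vartheta<1$. Every maximal run of regular times in $[t,\infty)$ starts at $t$ or just after an irregular time. Summing \eqref{eq:geom} over the runs proves (a).

\emph{Step 2: proof of (b).} At irregular times, (b) follows from $|e^\omega_t|+|e^\omega_{t+1}|\le KX_t$. Let $t$ be regular and put $\bar E_t=\En_{z^t}(\tx_t)\ge0$. Both $e^\omega_{t+1}-\omega e_t^\omega$ and $E_t-\bar E_t$ are quadratic forms in $\tx_t$. They are determined by $z^t$ and vanish on $L_{z^t}$, so they are bounded by $Kd_t$ in modulus. Since $\En_{z^t}$ is positive definite on $L_{z^t}$, we obtain
\begin{equation}\label{eq:reg}
|E_t-\bar E_t|\le Kd_t,\qquad X_t\le K(\bar E_t+d_t),
\end{equation}
and (b) follows.

\emph{Step 3: proof of (c) and (d).} If $t$ is irregular, all terms are $O(X_t)=O(d_t)$. If all times in $[t,u]$ are regular, then $\bar E_u=\bar E_t$ by \eqref{eq:inv}, and both claims follow from \eqref{eq:geom} and \eqref{eq:reg}.

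In the remaining case, $t$ is regular and $(t,u]$ contains an irregular time. Put $G=\max\{q^2,\Gamma(Q)\}$. We show that
\begin{equation}\label{eq:loss}
E_u\le G\bar E_t+K(d_t+d_u).
\end{equation}
This is clear if $u$ is irregular. Otherwise let $z=z^t$, $z'=z^u$, $w=\sigma_{t:u-1}$ and $x=\Pi_z\tx_t$. By \eqref{eq:reg} and (D1), $E_u\le\En_{z'}(\tA_wx)+K(d_t+d_u)$. If $x=0$, or if $z$ and $z'$ belong to different cycles, then \eqref{eq:loss} follows from the definition of $\Gamma(Q)$.

Suppose then that $x\neq0$ and $S^iz'=z$, and put $D=\tA_{z'_{0:i-1}}\tA_w$. For large $s$, the word of $B_z^sD$ begins with $\sigma_{t:u+h-1}$. It thus contains an irregular block, and $\varrho(B_z^sD)\le q$. The limit points of $B_z^s$ have the form $R\Pi_z$, where $R$ is an isometry of $(L_z,\En_z)$. When $L_z$ is a plane, every rotation occurs. We may therefore choose a limit point with $R\Pi_zDx=\mu x$ for a real $\mu$. By continuity of the spectral radius, $|\mu|\le q$. By \eqref{eq:inv},
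\[
\En_{z'}(\tA_wx)=\En_z(\Pi_zDx)=\mu^2\En_z(x)\le q^2\bar E_t .
\]
This proves \eqref{eq:loss}, which gives (c) by \eqref{eq:reg}.

Finally, (a) and \eqref{eq:reg} give $\sum_{i\ge t}d_i\le K'(\bar E_t+d_t)$ for a constant $K'$. If $\Gamma(Q)<1$, then $G<1$. Adding $(1-G)/K'$ times this inequality to \eqref{eq:loss} and using \eqref{eq:reg} gives (d). $\Box$

\section{Proof of Theorem \ref{thm:main}(i)}\label{app:exp}
Let $b=\rho^2/(1+\rho^2)$ and $W_t=\binom jtb^t(1-b)^{j-t}$, with $W_t=0$ outside $[0,j]$. Put $\Delta_t=W_{t-1}-W_t$. We have
\[
\|Y_0^{j+m}\|^2_{P_j}=(1+\rho^2)^j\sum_tW_te_t,\qquad
\|Y_1^{j+m}\|^2_{P_j}=\rho^2(1+\rho^2)^j\sum_tW_te_{t+1}.
\]
It is therefore enough to prove, for large $j$, that
\begin{equation}\label{eq:goal}
\sum_t\Delta_te_t\le e^{-cj}\sum_tW_te_t .
\end{equation}

\emph{Step 1: a storage function.} Let $c_0$ and $K_0$ be the constants in Lemma~\ref{lem:diss}(d), and define
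\[
a_t=\sup_{u\ge t}\Big(E_u-K_0d_u+c_0\sum_{i=t}^{u-1}d_i\Big).
\]
Then
\begin{equation}\label{eq:storage}
|a_t-E_t|\le K_0d_t,\qquad a_t-a_{t+1}\ge c_0d_t,\qquad cX_t\le a_t\le KX_t .
\end{equation}
The first inequality follows from (d) and the choice $u=t$, and it implies $a_t\le KX_t$. The second is immediate. By (a) and (b), $d_u\to0$ and $E_u\ge-Kd_u$, so all $a_t$ are nonnegative. Hence $a_t\ge c_0d_t$, and (b) gives $cX_t\le a_t+Kd_t\le Ka_t$.

\emph{Step 2: the weights.} Let $\eta>0$ be small. Until $\eta$ is fixed in Step 3, the constants $K$ do not depend on it, while $c$ and the threshold on $j$ may. Put $\tau=\lfloor(j+1)b\rfloor$ and $t_\pm=\tau\pm\lfloor\eta j\rfloor$. For $0\le t\le j$,
\[
\frac{\Delta_t}{W_t}=\frac{t-(j+1)b}{(j+1-t)b}.
\]
So $W$ is nondecreasing up to $\tau$ and nonincreasing afterwards, and for $0\le t\le j$,
\begin{equation}\label{eq:slope}
|\Delta_t|\le K\eta W_t\ \text{ if }|t-\tau|\le3\eta j,\qquad
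|\Delta_t|\ge cW_t\ \text{ if }|t-\tau|\ge\eta j/4 .
\end{equation}
By the second bound, $W$ decays geometrically beyond distance $\eta j/4$ from $\tau$. In particular, $W_t\le e^{-cj}$ if $|t-\tau|\ge\eta j/2$. By the first bound and $W_\tau\ge1/(j+1)$,
\begin{equation}\label{eq:peak}
W_{\tau+i}\ge\frac{e^{-K\eta i}}{j+1}\qquad(0\le i\le\eta j).
\end{equation}

For $\omega\in\Omega\setminus\{1\}$, let $U_t^\omega=\sum_{i\le t}\Delta_i\omega^i$. We claim that
\begin{equation}\label{eq:U}
|U_t^\omega|\le K\eta W_t\qquad(t_--1\le t\le t_+).
\end{equation}
For $-1\le t\le j+1$, the difference $\Delta_t-\Delta_{t+1}$ is a positive multiple of
\[
t(t+1)(1-b)^2-2(t+1)(j+1-t)b(1-b)+(j-t)(j+1-t)b^2,
\]
which is quadratic in $t$, and elsewhere it vanishes. So $\Delta$ has at most three monotone pieces. By Abel summation, $|\sum_{i\in I}\Delta_i\omega^i|\le K\max_{i\in I}|\Delta_i|$ on every interval $I$.

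Let $t_--1\le t\le\tau$ and $i\le t$. If $i\ge\tau-3\eta j$, then $|\Delta_i|\le K\eta W_i\le K\eta W_t$. Otherwise $|\Delta_i|\le W_i\le e^{-cj}W_t$ by the geometric decay. This proves \eqref{eq:U} for $t\le\tau$.

For $\tau<t\le t_+$, the same argument on the indices $i>t$, where $|\Delta_i|\le W_{i-1}$, gives $|U_t^\omega|\le|U_{j+1}^\omega|+K\eta W_t$. Here $|U_{j+1}^\omega|=|\omega-1|\,|1-b+b\omega|^j$ decays exponentially, at a rate independent of $\eta$. By \eqref{eq:peak}, $W_t\ge e^{-K\eta^2j}/(j+1)$. So \eqref{eq:U} holds if $\eta$ is small and $j$ is large.

\emph{Step 3: the centre and the right tail.} Let $t_-\le s<\tau$. Summation by parts gives
\begin{align*}
\sum_{t=s}^{t_+}\Delta_ta_t&=W_{s-1}a_s-W_{t_+}a_{t_+}-\sum_{t=s}^{t_+-1}W_t(a_t-a_{t+1}),\\
\sum_{t=s}^{t_+}\Delta_te_t^\omega&=U^\omega_{t_+}\omega^{-t_+}e^\omega_{t_+}-U^\omega_{s-1}\omega^{-s}e_s^\omega-\sum_{t=s}^{t_+-1}U_t^\omega\omega^{-t-1}(e^\omega_{t+1}-\omega e_t^\omega).
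\end{align*}
By \eqref{eq:split}, $e_t=a_t+(E_t-a_t)+\sum_{\omega\ne1}e_t^\omega$. Using \eqref{eq:storage}, \eqref{eq:slope}, \eqref{eq:U} and Lemma~\ref{lem:diss}(b), we get
\[
\sum_{t=s}^{t_+}\Delta_te_t\le KW_sX_s+KW_{t_+}X_{t_+}-\sum_{t=s}^{t_+-1}W_t\,(a_t-a_{t+1}-K\eta d_t).
\]
Now fix $\eta$ so that also $K\eta\le c_0/2$ in the last sum. The right tail satisfies $\sum_{t>t_+}\Delta_te_t\le KW_{t_+}X_\tau$, and $W_{t_+}\le e^{-cj}$. Hence
\begin{equation}\label{eq:centre}
\sum_t\Delta_te_t\le KW_sX_s+Ke^{-cj}X_\tau-\sum_{t<s}|\Delta_t|e_t-\frac12\sum_{t=s}^{\tau-1}W_t(a_t-a_{t+1}).
\end{equation}

\emph{Step 4: the left boundary.} The term $W_sX_s$ need not be small, because the trajectory may lose most of its amplitude before time $\tau$. We absorb it into the two negative sums. Let $J$ be a constant to be chosen, and let $s$ minimize $W_tX_t$ over $t_-\le t\le t_-+J$. For large $j$, this interval lies to the left of $\tau-\eta j/2$. By \eqref{eq:slope}, \eqref{eq:basic} and the monotonicity of $W$,
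\[
\sum_{t<s}|\Delta_t|e_t\ge c\sum_{t=t_-}^{s-H}W_tX_t .
\]
For $s\le t<\tau$ we have $W_t\ge\sum_{i=s}^t|\Delta_i|$. Since $a$ is nonincreasing, exchanging the order of summation gives
\[
\sum_{t=s}^{\tau-1}W_t(a_t-a_{t+1})\ge\sum_{i=s}^{t_-+J}|\Delta_i|(a_i-a_\tau)\ge c\sum_{i=s}^{t_-+J}W_iX_i-Ke^{-cj}X_\tau .
\]
The two sums of terms $W_tX_t$ contain at least $J-H$ terms in total, and each term is at least $W_sX_s$. The constants do not depend on $J$. For a large enough fixed $J$, inequality \eqref{eq:centre} therefore gives $\sum_t\Delta_te_t\le Ke^{-cj}X_\tau$.

On the other hand, $\sum_tW_te_t\ge cX_\tau/j$ by \eqref{eq:peak} and \eqref{eq:basic}. This proves \eqref{eq:goal}, with a smaller $c$. $\Box$

\section{Proof of Theorem \ref{thm:main}(ii) and (iii)}\label{app:const}
(ii) Fix $Q$ and let $G=\max\{1,\Gamma(Q)\}$. Define $P$ on windows of length $k=j+m-1$ by $\|Y_0^k\|_P^2=\sum_{i<j}\rho^{-2i}\|Y_i^m\|_Q^2$. Put
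\[
V_t=\rho^{-2t}\|Y_t^k\|_P^2=\sum_{i<j}e_{t+i}.
\]
Let $j$ be large, $s=\lfloor\sqrt j\rfloor$ and $\ell\ge j$. Summing the last inequality of \eqref{eq:basic} over $t\le s$, and over $t\le j-H$, gives $X_s\le KV_0/s$ and $X_\ell\le KV_0/j$.

Since $f_1(1)=1$, the sum of $e_i-E_i$ over any interval starting at $t$ telescopes, and it is $O(X_t)$. By Lemma~\ref{lem:diss}(c) and (a),
\[
\sum_{i=s}^{j-1}e_{\ell+i}\le\sum_{i=s}^{j-1}E_{\ell+i}+KX_s\le G\sum_{i=s}^{j-1}E_i+KX_s\le GV_0+KX_s .
\]
The first $s$ terms of $V_\ell$ sum to at most $KsX_\ell$. Hence $V_\ell\le(G+K/\sqrt j)V_0$ for all $\ell\ge j$. It remains to choose $Q$ with $\Gamma(Q)$ close to $\Gamma$, and then $j$ large.

\medskip
(iii) We may assume that $\Gamma>1$. Let $(\gamma,P)$ be $(T-1,1)$-feasible and put $g=\gamma/\rho\ge1$. We form the energies with $Q=P$, so that $e_{t+1}\le g^2e_t$ on every trajectory. Since $P$ may be arbitrarily ill-conditioned, all choices below are made independently of $P$ and $T$.

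\emph{Step 1: extremal trajectories.} For each $\omega\in\Omega\setminus\{1\}$, zero is a convex combination of finitely many nonnegative powers of $\omega$. Multiplying the corresponding polynomials gives a polynomial with nonnegative coefficients that equals $1$ at $1$ and vanishes on the rest of $\Omega$. Let $u_0$ be its degree. On an extremal trajectory, the mean energy $\En$ is thus a convex combination of any $u_0+1$ consecutive values of $e$. Consequently,
\begin{equation}\label{eq:mean}
g^{-2u_0}\En\le e_t\le g^{2u_0}\En\qquad(t\in\mathbb Z).
\end{equation}

\emph{Step 2: finitely many transitions.} The form $\En_z^P$ on $L_z$ depends on $P$ only through a scalar. For each pair of phases we can therefore choose a nearly maximizing $(x,w)$ that works for all $P$. This gives a finite list of tuples $(z,z',x,w)$ such that, for every $P$, one of them satisfies
\begin{equation}\label{eq:list}
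\Gamma\,\En_z^P(x)\le e^\eta\,\En_{z'}^P(x'),\qquad x'=\tA_wx .
\end{equation}
Consider the trajectory that is extremal for $z$ at negative times, has $x_0=x$, and then follows $w$ and $z'$. Let $F(v)$ be the $P$-norm of the first window produced from the state $v$ under $z'$. This is a norm in $v$. The window at time $-T$ involves only negative times, so \eqref{eq:mean} gives
\begin{equation}\label{eq:trans}
F(x')^2=e_{|w|}\le g^{2(T+|w|)}e_{-T}\le g^{2(T+|w|+u_0)}\En_z^P(x).
\end{equation}

\emph{Step 3: removing the transient.} Write $B=B_{z'}$ and $\Pi=\Pi_{z'}$, and let $\nu$ be the period of $z'$. Feasibility gives $F(B^iv)\le g^{\nu i}F(v)$. The matrices $(I-\Pi)B^s$ are polynomials in $B$, and they tend to zero as $s\to\infty$. We can therefore fix $s\ge n$ such that
\[
(I-\Pi)B^s=\sum_{i<n}\kappa_iB^i,\qquad\sum_i|\kappa_i|\le\eta/2 .
\]
Then $F(\Pi B^sx')\le e^{\eta/2}g^{\nu s}F(x')$. The state $\Pi B^sx'$ starts an extremal trajectory with mean energy $\En_{z'}^P(x')$. By \eqref{eq:mean},
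\[
\En_{z'}^P(x')\le e^\eta g^{2(\nu s+u_0)}F(x')^2 .
\]
Together with \eqref{eq:list} and \eqref{eq:trans}, this gives $\Gamma\le e^{2\eta}g^{2(T+u)}$, where $u$ is the largest value of $|w|+\nu s+2u_0$ over the list. Lemma~\ref{lem:lag} completes the proof. $\Box$

\section{Proof of Proposition \ref{prop:sample}}\label{app:sample}
(i) Since $\beta<\frac12$, the events $\mathcal G$ and $\{\bar\gamma\le(1+\varepsilon)\rho\}$ intersect. Hence $\gamma_{k,\ell}\le(1+\varepsilon)\rho$, so $T\ge T(\varepsilon)$. The certificate \eqref{eq:cert} is finite only if $\zeta<M^{-T}$. Finally, $1-N\zeta\le(1-\zeta)^N<\frac12$.

For the upper bounds we use a uniform convergence result, which avoids the non-degeneracy assumption of \cite[Theorem 3]{W23}. The set of window pairs violating \eqref{eq:feas} is the positivity set of a function in a linear space of dimension $2d=kp(kp+1)$. These sets form a class of VC dimension at most $2d$. Suppose that
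\begin{equation}\label{eq:vc}
N\ge\max\Big\{\frac4\zeta\log_2\frac2\beta,\ \frac{16d}\zeta\log_2\frac{13}\zeta\Big\}.
\end{equation}
By \cite[Theorem 2.1]{BEHW89}, with probability at least $1-\beta$, every set in the class that contains no sample has probability at most $\zeta$. Condition \eqref{eq:vc} also implies $(1-\zeta)^N\le\beta$, so the design is admissible. Moreover, $\gamma^*\le\gamma$ whenever $(\gamma,P)$ is feasible and the condition number of $P$ is at most $\bar\lambda$.

(ii) Choose $Q$ with $\Gamma(Q)<1$, and use $P_j$ with $j=O(\ln\varepsilon^{-1})$ so large that $e^{-cj}\le\varepsilon/3$. The condition number of $P_j$ is at most $K2^j$, and we take it as $\bar\lambda$. Also $c_k\le K^k$ for $k\ge H$, because the first $H$ outputs already bound the smallest singular value from below. Since $1-\delta(s)=O(s^{2/(n-1)})$ as $s\to0$, a level $\zeta=\varepsilon^{O(1)}$ makes the correction factor in \eqref{eq:cert} at most $1+\varepsilon/3$. Then \eqref{eq:vc} holds with $N=\varepsilon^{-O(1)}$.

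(iii) The lower bound follows from (i) and Theorem~\ref{thm:main}(iii). For the upper bound, fix $\eta>0$, take $k$ and $P$ from Theorem~\ref{thm:main}(ii), and let $\bar\lambda$ be the condition number of $P$. Take $\zeta=\zeta_0M^{-T}$, with a constant $\zeta_0$ so small that $\delta\ge e^{-\eta}$ in \eqref{eq:cert}. Then $\ell\ln(\bar\gamma/\rho)\le\frac12\ln^+\Gamma+2\eta$ for large $\ell$. So a horizon $T=(\frac12\ln^+\Gamma+2\eta+o(1))/\varepsilon$ suffices, and \eqref{eq:vc} holds with $N=O(TM^T)$. Let $\eta\to0$.

(iv) Repeat the last argument with $k=H$ and $P=I$. By Lemma~\ref{lem:crude}, $\ell\ln(\bar\gamma/\rho)\le(n-1)\ln\ell+K$, so a horizon $T=(n-1+o(1))\,\varepsilon^{-1}\ln\varepsilon^{-1}$ suffices. $\Box$

\end{document}
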